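\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label={(\roman*)},topsep=3pt}

\newcommand{\bs}{\boldsymbol}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{The Price of a Reduced Product Space\\ for Nearly Flat Nonconvex Sets}
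\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Campoy's product space reformulation lets the Douglas--Rachford algorithm treat $r\geq3$ sets with $r-1$ variables, one fewer than Pierra's. We show that the discarded variable matters when the sets are not convex. We consider proximinal sets that, seen from a common point, lie in thin cones around linear subspaces, and we measure the separation of these subspaces by the squared sine $\kappa$ of an angle. With a suitable relaxation parameter and thin enough cones, Douglas--Rachford solves all such problems from every starting point if and only if $\kappa>1/4$ in Pierra's space, and if and only if $\kappa>3(r-1)/(4r)$ in the reduced one. Relaxing Pierra's extra variable separately handles every $\kappa>0$. In contrast, one problem with three-point sets and $\kappa=(r-1)/(2r)$ produces stable cycles for a whole class of schemes with $r-1$ variables, and this value is sharp. The class is defined by a sign condition and contains the algorithms of Campoy, Ryu, Malitsky--Tam and Bredies--Chenchene--Naldi, with any constant relaxation parameter and any order of the sets.

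\paragraph{\small Keywords} Product space reformulation $\cdot$ Douglas--Rachford algorithm $\cdot$ Minimal lifting $\cdot$ Nonconvex feasibility $\cdot$ Global convergence
\paragraph{\small MSC\,2020:} 47J25 $\cdot$ 49M27 $\cdot$ 65K10 $\cdot$ 90C26
\end{abstract}

\section{Introduction}

Many questions in optimization come down to satisfying several constraints at once, each of which is easy to enforce alone. They lead to the feasibility problem
\begin{equation}\label{prob}
\text{Find } x\in C_1\cap C_2\cap\cdots\cap C_r,
\end{equation}
where $C_1,\ldots,C_r$ are subsets of a real Hilbert space $\Hi$ that are accessed through their projectors. The \emph{Douglas--Rachford} (DR) algorithm~\cite{LM79} is a popular method for two sets, even nonconvex ones. Its usual extension to \eqref{prob}, which we call \emph{Standard-DR}, goes through Pierra's reformulation~\cite{Pierra} and stores $r$ vectors.

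Campoy~\cite{Campoy} showed that one of the sets can be merged with the diagonal while keeping all projectors computable, whether or not the sets are convex. The resulting algorithm, \emph{Reduced-DR}, stores $r-1$ vectors. So do the algorithms of Ryu~\cite{Ryu} (for $r=3$) and of Malitsky and Tam~\cite{MT}, and the graph-based family of Bredies, Chenchene and Naldi~\cite{BCN}. For frugal resolvent splittings of monotone inclusions, $r-1$ is the least possible number of variables~\cite{Ryu,MT}. These schemes converge on all consistent convex problems, so Pierra's last variable looks superfluous.

The nonconvex evidence is less clear. In the Sudoku experiments of~\cite{Campoy}, Reduced-DR was the fastest method when the merged set was the only affine one, but it seldom found a solution under any other choice \cite[Remark~6.1]{Campoy}. One may ask whether the reduction has a real cost, and whether a better scheme with $r-1$ variables would avoid it.

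In this work we compute that cost for a class of nonconvex problems. Each set is assumed to lie in a thin cone around a subspace through the solution, and is otherwise an arbitrary proximinal set. A number $\kappa\in{]0,1]}$, the squared sine of an angle, measures how well the subspaces are separated. We say that an algorithm \emph{tolerates} $\kappa$ if, for thin enough cones, it solves all these problems from every starting point (Definition~\ref{d:tol}). Table~\ref{tab} gives the exact ranges.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcccc}
\hline
Algorithm & Variables & Tolerates $\kappa$ iff & Angle, $r\to\infty$ & Theorem\\
\hline
Standard-DR, two parameters & $r$ & $\kappa>0$ & $0^\circ$ & \ref{t:std}\\
Standard-DR & $r$ & $\kappa>1/4$ & $30^\circ$ & \ref{t:std}\\
Best nonnegative scheme & $r-1$ & $\kappa>(r-1)/(2r)$ & $45^\circ$ & \ref{t:min}\\
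Reduced-DR & $r-1$ & $\kappa>3(r-1)/(4r)$ & $60^\circ$ & \ref{t:red}\\
Reduced-DR, merged set affine & $r-1$ & $\kappa>(r-1)/(4r)$ & $30^\circ$ & \ref{t:red}\\
\hline
\end{tabular}
\caption{Thresholds for $r\geq3$ sets. The parameters of each algorithm are constant and may be chosen in terms of $\kappa$ and $r$.}\label{tab}
\end{table}

Our main contribution is the gap between the first and the third rows. The \emph{nonnegative schemes} (Definition~\ref{d:scheme}) include all the algorithms with $r-1$ variables mentioned above. Each of them cycles, from an open set of starting points, on the same problem
\[
C_i=\{0,\ he+c_i,\ he-c_i\},\quad i=1,\ldots,r,
\]
where the unit vectors $c_i$ make angles of $60^\circ$ with each other, $e$ is a unit vector orthogonal to them, and $h>0$. For $r\geq 3$ and small $h$, Standard-DR with relaxation $1/4$ finds the solution in finitely many steps from every point. We do not know whether schemes that violate our sign condition can do better.

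Convergence results for nonconvex DR are mostly local and require some regularity of the sets, such as super-regularity~\cite{HL,Phan} or being a finite union of convex sets~\cite{BN}. Local linear convergence under regularity assumptions was carried over to the reduced space in~\cite{Campoy23}. Global results are known for special pairs of sets, for instance a sphere and a line~\cite{Benoist}, or a finite set and a half-space~\cite{ABT}. Cycles on finite sets are also well documented~\cite{ABT,BDL,BN}, and \cite{ABT} gives an example in which passing to Pierra's space destroys convergence. So neither formulation is better on every problem, and our comparison concerns guarantees over a class. The cycle above differs from the earlier ones in that it defeats a whole family of schemes on a problem where Standard-DR converges globally.

The convergence proof in Pierra's space applies the subgradient inequality for Asplund's function~\cite{Asplund} to a running average of past points. This device is a Zames--Falb multiplier~\cite{ZF}, as used for first-order methods by Lessard, Recht and Packard~\cite{LRP}. The two direct convergence proofs in Section~\ref{s:red} are Fej\'er-type estimates with an error term, in the manner of~\cite{HL,Phan}.

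Section~\ref{s:prelim} introduces the class of problems and some auxiliary results. Section~\ref{s:std} deals with the standard product space, and Section~\ref{s:red} with schemes of reduced dimension. In Section~\ref{s:cons} we discuss random starting points, local convergence, the order of the sets and the unrelaxed algorithms.

\section{Preliminaries}\label{s:prelim}

Hilbert spaces are real, and products of them carry the sum of the inner products. We write $\bs j_r(x):=(x,\ldots,x)\in\Hi^r$ and $\bs D_r:=\bs j_r(\Hi)$. Unless stated otherwise, $r\geq2$.

\subsection{Sets}

The distance function and the projector of a set $C$ are denoted by $d_C$ and $P_C$. The set is \emph{proximinal} if $P_C(y)\neq\emptyset$ for all $y$. We call $\ip{y}{z}-\frac12\|z\|^2$ the \emph{score} of $z$ at $y$. Thus $P_C(y)$ consists of the points of $C$ with the highest score at $y$.

\begin{fact}\label{f:phi}
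Let $C\subseteq\Hi$ be proximinal with $0\in C$, and set
$\varphi(y):=\sup_{z\in C}\left(\ip{y}{z}-\tfrac12\|z\|^2\right)$.
Then $\varphi$ is convex and $0\leq\varphi\leq\frac12\|\cdot\|^2$. Moreover, for all $y,w\in\Hi$ and $z\in P_C(y)$,
\[
2\ip{y}{z}\geq\|z\|^2\quad\text{and}\quad \varphi(y)-\varphi(w)\leq\ip{z}{y-w}.
\]
\end{fact}
\begin{proof}
The function $\varphi=\frac12(\|\cdot\|^2-d_C^2)$ is a supremum of affine functions. One of them is zero, and the one indexed by $z$ attains the supremum at $y$.
\end{proof}

\begin{fact}\label{f:angle}
Let $U,D\subseteq\Hi$ be closed linear subspaces and let $\kappa\in[0,1]$. Suppose that $d_U^2(x)\geq\kappa\|x\|^2$ for all $x\in D$. Then
\[
d_D^2(u)\geq\kappa\|u\|^2\quad\text{and}\quad \ip{u}{x}\leq\sqrt{1-\kappa}\,\|u\|\|x\|,\quad\forall u\in U,\ \forall x\in D.
\]
\end{fact}
\begin{proof}
The hypothesis says that $\|P_UP_D\|^2\leq1-\kappa$, and $P_DP_U$ is the adjoint of $P_UP_D$.
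\end{proof}

\subsection{Nearly flat problems}

\begin{definition}[Nearly flat problem]\label{d:flat}
Let $\kappa\in{]0,1]}$ and $\eps\geq0$. Proximinal sets $C_1,\ldots,C_r\subseteq\Hi$ form a \emph{$(\kappa,\eps)$-problem} if there are a point $x^\star\in\bigcap_{i=1}^rC_i$ and closed linear subspaces $U_1,\ldots,U_r$ such that
\begin{subequations}
\begin{align}
\frac1r\sum_{i=1}^rd_{U_i}^2(x)&\geq\kappa\|x\|^2,&&\forall x\in\Hi,\label{e:angle}\\
d_{U_i}(z-x^\star)&\leq\eps\|z-x^\star\|,&&\forall z\in C_i,\ \forall i\in\{1,\ldots,r\}.\label{e:flat}
\end{align}
\end{subequations}
\end{definition}

Condition \eqref{e:angle} means that the minimal angle between $U_1\times\cdots\times U_r$ and $\bs D_r$ has squared sine at least $\kappa$. If $\eps^2<\kappa$, then $x^\star$ is the only common point. The subspaces are used only in the analysis and are not available to the algorithms.

\begin{definition}[Tolerance]\label{d:tol}
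An algorithm \emph{solves} a $(\kappa,\eps)$-problem if, for every starting point and every choice among nearest points, the projections onto $C_1,\ldots,C_r$ that it computes converge in norm to $x^\star$. It \emph{tolerates} $\kappa$ if there exists $\eps>0$ such that it solves every $(\kappa,\eps)$-problem in every Hilbert space.
\end{definition}

An algorithm that tolerates $\kappa$ also tolerates every larger value. If $(C_i)_i$ and $(C_i')_i$ are $(\kappa,\eps)$-problems, then so is $(C_i\times C_i')_i$, and all the algorithms below act on the two factors independently.

\begin{example}[Three-point problems]\label{ex:three}
Let $c_1,\ldots,c_r$ be unit vectors, not all collinear, let $e$ be a unit vector orthogonal to them, and let $h>0$. The sets
\begin{equation}\label{e:three}
C_i:=\{0,\ he+c_i,\ he-c_i\},\quad i=1,\ldots,r,
\end{equation}
meet only at $0$. Let $\Lambda$ be the largest eigenvalue of the Gram matrix of the $c_i$ or, equivalently, of the operator $\sum_i\ip{\cdot}{c_i}c_i$. Taking $U_i:=\R c_i$ shows that \eqref{e:three} is a $(1-\Lambda/r,\,h)$-problem.
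\end{example}

\subsection{Sequences}

We shall split the norm of a sequence into a slowly varying part and a rapidly varying part. Fix $\alpha>1$ and $N\geq1$. The \emph{running average} of $z=(z_0,\ldots,z_{N-1})\in\Hi^N$ is given by
\begin{equation}\label{e:avg}
q_0:=0,\qquad q_{k+1}:=q_k+\tfrac1\alpha(z_k-q_k).
\end{equation}
It depends linearly on $z$, so we can define two seminorms on $\Hi^N$ by
\begin{align*}
|z|_+^2&:=\frac14\sum_{k<N}\|q_{k+1}+q_k\|^2+\frac{2\alpha-1}{4}\|q_N\|^2,\\
|z|_-^2&:=\frac{(2\alpha-1)^2}{4}\sum_{k<N}\|q_{k+1}-q_k\|^2+\frac{2\alpha-1}{4}\|q_N\|^2.
\end{align*}

\begin{lemma}\label{l:seq}
Let $U$, $D$ and $\kappa$ be as in Fact~\ref{f:angle}. Given $z\in\Hi^N$, set $a_k:=P_Dz_k$ and $b_k:=z_k-a_k$. Then the following hold.
\begin{enumerate}
\item $\|z\|^2=|z|_+^2+|z|_-^2$ and $\sum_{k<N}\ip{z_k}{q_k}=|z|_+^2-\frac1{2\alpha-1}|z|_-^2$.
\item $|z|_\pm^2=|a|_\pm^2+|b|_\pm^2$.
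\item If $d_U(z_k)\leq\eps\|z_k\|$ for all $k$, then $|b|_+^2\geq\kappa|z|_+^2-4\eps\sqrt\kappa\,\|z\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): By \eqref{e:avg}, $2z_k=(q_{k+1}+q_k)+(2\alpha-1)(q_{k+1}-q_k)$. The products $\ip{q_{k+1}+q_k}{q_{k+1}-q_k}$ add up to $\|q_N\|^2$, so
\[
|z|_+^2=\frac12\sum_{k<N}\ip{z_k}{q_{k+1}+q_k},\qquad |z|_-^2=\frac{2\alpha-1}2\sum_{k<N}\ip{z_k}{q_{k+1}-q_k}.
\]
Both identities are linear combinations of these two.

(ii): The running averages of $a$ and $b$ are $P_Dq_k$ and $P_{D^\perp}q_k$, so Pythagoras' theorem applies to each term.

(iii): Set $\hat z_k:=P_Uz_k$ and $\hat b_k:=P_{D^\perp}\hat z_k$. The running average of $\hat z$ stays in $U$. Hence Fact~\ref{f:angle}, applied to each term, gives $|\hat b|_+\geq\sqrt\kappa\,|\hat z|_+$. By (i), both $|z-\hat z|_+$ and $|b-\hat b|_+$ are at most $\eps\|z\|$. Therefore $|b|_+\geq\sqrt\kappa\,|z|_+-2\eps\|z\|$. For nonnegative numbers, $X\geq Y-E$ implies $X^2\geq Y^2-2YE$. Since $|z|_+\leq\|z\|$, the claim follows.
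\end{proof}

\section{Algorithms in the standard product space}\label{s:std}

\subsection{A subspace and a nearly flat set}

We begin with two sets, one of which is a subspace $D$. We allow different relaxation parameters along $D$ and along $D^\perp$. The DR algorithm is the case $\nu=\lambda$.

\begin{theorem}[Global convergence with two relaxation parameters]\label{t:two}
Let $0<\nu\leq\lambda<1$ and $\kappa\in{]0,1]}$ satisfy
\begin{equation}\label{e:cond}
\kappa\left(2-\lambda+\lambda(1-\lambda)\frac{2-\nu}{\nu}\right)>1.
\end{equation}
Then there exist $\eps,M>0$, depending only on $\kappa$, $\lambda$ and $\nu$, with the following property. Let $U,D\subseteq\Hi$ be closed linear subspaces with $d_U^2(x)\geq\kappa\|x\|^2$ for all $x\in D$. Let $C$ be proximinal, with $0\in C$ and $d_U(z)\leq\eps\|z\|$ for all $z\in C$. Given $x_0\in\Hi$, set
\begin{equation}\label{it:two}
\begin{aligned}
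&\text{for } k=0,1,2,\ldots:\\
&\left\lfloor\begin{array}{l}
p_k=P_Dx_k,\\
z_k\in P_C(2p_k-x_k),\\
x_{k+1}=x_k+\lambda(z_k-P_Dz_k)+\nu(P_Dz_k-p_k).
\end{array}\right.
\end{aligned}
\end{equation}
Then
\begin{equation}\label{e:bound}
\|x_N\|^2+\sum_{k<N}\|z_k\|^2\leq M\|x_0\|^2,\quad\forall N\geq0.
\end{equation}
In particular, $z_k\to0$ and $p_k\to0$. For $\lambda=1/2$ and $\nu=\kappa/7$, condition \eqref{e:cond} holds and one can take $\eps=\sqrt\kappa/64$.
\end{theorem}
\begin{proof}
\emph{Choice of constants.} We claim that there are $\alpha\in{]1,1/\nu[}$ and $\delta\in{]0,1]}$ such that $\gamma:=\lambda(1/\nu-\alpha)$ satisfies
\begin{equation}\label{e:const}
(2-\lambda+2\gamma)\kappa\geq1+\delta\quad\text{and}\quad\lambda+\frac{2\gamma}{2\alpha-1}\leq1-\delta.
\end{equation}
Indeed, $\alpha_0:=\lambda/\nu+(1-\lambda)/2$ exceeds $1$, and $1/\nu-\alpha_0=(1-\lambda)(2-\nu)/(2\nu)>0$. At $\alpha=\alpha_0$, the first left-hand side in \eqref{e:const} equals that of \eqref{e:cond}. The second equals $1$ and decreases strictly with $\alpha$. So any $\alpha$ slightly above $\alpha_0$ works for some $\delta$. We set
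\[
\eps:=\frac{\delta\sqrt\kappa}{16}\quad\text{and}\quad\mu:=\frac1{\alpha\nu}-1>0.
\]
For $\lambda=1/2$ and $\nu=\kappa/7$, the left-hand side of \eqref{e:cond} exceeds $7/2$, and \eqref{e:const} holds with $\alpha=5/\kappa$, $\gamma=1/\kappa$ and $\delta=1/4$.

\emph{One step.} Write $u_k:=x_k-p_k$, $y_k:=p_k-u_k$, $a_k:=P_Dz_k$ and $b_k:=z_k-a_k$. Then
\begin{equation}\label{e:split}
z_k\in P_C(y_k),\qquad p_{k+1}=p_k+\nu(a_k-p_k),\qquad u_{k+1}=u_k+\lambda b_k.
\end{equation}
Fact~\ref{f:phi} gives $2\ip{p_k}{a_k}-2\ip{u_k}{b_k}\geq\|z_k\|^2$, and hence
\begin{equation}\label{e:u}
\frac1\lambda\left(\|u_{k+1}\|^2-\|u_k\|^2\right)\leq2\ip{p_k}{a_k}-\|z_k\|^2+\lambda\|b_k\|^2.
\end{equation}
To cancel the term $\ip{p_k}{a_k}$, define
\[
w_0:=y_0+\tfrac1\mu p_0,\qquad w_{k+1}:=w_k+\tfrac1\alpha(y_k-w_k),
\]
and let $q_k$ be the running average \eqref{e:avg} of the $z_k$. We have
\begin{equation}\label{e:id}
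\mu(y_k-w_k)=P_Dq_k-p_k-\gamma P_{D^\perp}q_k,\quad\forall k\geq0.
\end{equation}
Indeed, both sides equal $-p_0$ at $k=0$. Since $\mu\nu=1/\alpha-\nu$ and $\mu\lambda=\gamma/\alpha$, it follows from \eqref{e:split} that both satisfy the recursion
\[
g_{k+1}=\left(1-\tfrac1\alpha\right)g_k+\mu\nu(a_k-p_k)-\mu\lambda b_k.
\]
Next, by the convexity of $\varphi$ and Fact~\ref{f:phi},
\begin{equation}\label{e:w}
\alpha\left(\varphi(w_{k+1})-\varphi(w_k)\right)\leq\varphi(y_k)-\varphi(w_k)\leq\ip{z_k}{y_k-w_k}.
\end{equation}
Set $V_k:=\frac1\lambda\|u_k\|^2+2\alpha\mu\,\varphi(w_k)\geq0$. Combining \eqref{e:u}, \eqref{e:id} and \eqref{e:w}, we obtain
\[
V_{k+1}-V_k\leq2\ip{a_k}{P_Dq_k}-2\gamma\ip{b_k}{P_{D^\perp}q_k}-\|z_k\|^2+\lambda\|b_k\|^2.
\]

\emph{Summation.} Add these inequalities for $k<N$, and regard $z$, $a$ and $b$ as elements of $\Hi^N$. Using in turn Lemma~\ref{l:seq}(i), Lemma~\ref{l:seq}(ii), \eqref{e:const} and Lemma~\ref{l:seq}(iii), we get
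\begin{align*}
V_N-V_0&\leq2|a|_+^2-2\gamma|b|_+^2+\frac{2\gamma}{2\alpha-1}|b|_-^2-\|z\|^2+\lambda\|b\|^2\\
&=|z|_+^2-(2-\lambda+2\gamma)|b|_+^2-|z|_-^2+\left(\lambda+\frac{2\gamma}{2\alpha-1}\right)|b|_-^2\\
&\leq|z|_+^2-\frac{1+\delta}{\kappa}|b|_+^2-\delta|z|_-^2\\
&\leq-\delta\|z\|^2+\frac{8\eps}{\sqrt\kappa}\|z\|^2=-\frac\delta2\|z\|^2.
\end{align*}
Thus $\frac1\lambda\|u_N\|^2+\frac\delta2\sum_{k<N}\|z_k\|^2\leq V_0\leq\left(\frac1\lambda+\alpha\mu(1+\frac1\mu)^2\right)\|x_0\|^2$. By \eqref{e:split}, $p_N$ is a convex combination of $p_0,a_0,\ldots,a_{N-1}$, and \eqref{e:bound} follows. Finally, $z_k\to0$ forces $p_k\to0$, again by \eqref{e:split}.
\end{proof}

\subsection{Application to Pierra's reformulation}

For $D=\bs D_r$ and $C=C_1\times\cdots\times C_r$, iteration \eqref{it:two} reads
\begin{equation}\label{it:std}
\begin{aligned}
&\text{for } k=0,1,2,\ldots:\\
&\left\lfloor\begin{array}{ll}
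p_k=\frac1r\sum_{i=1}^rx_{i,k},\\
z_{i,k}\in P_{C_i}(2p_k-x_{i,k}),& i=1,\ldots,r,\\
\bar z_k=\frac1r\sum_{i=1}^rz_{i,k},\\
x_{i,k+1}=x_{i,k}+\lambda(z_{i,k}-\bar z_k)+\nu(\bar z_k-p_k),& i=1,\ldots,r.
\end{array}\right.
\end{aligned}
\end{equation}
Standard-DR is the case $\nu=\lambda\in{]0,2]}$.

\begin{theorem}[Thresholds in the standard product space]\label{t:std}
Let $\kappa\in{]0,1]}$. Then the following hold.
\begin{enumerate}
\item With $\lambda=1/2$ and $\nu=\kappa/7$, algorithm \eqref{it:std} solves every $(\kappa,\sqrt\kappa/64)$-problem.
\item Standard-DR with $\lambda\in{]0,1[}$ tolerates $\kappa$ whenever $\kappa(2-\lambda)^2>1$.
\item There is a $(1/4,0)$-problem with compact sets that Standard-DR does not solve for any $\lambda\in{]0,2]}$.
\end{enumerate}
Hence Standard-DR tolerates $\kappa$ for some $\lambda$ if and only if $\kappa>1/4$.
\end{theorem}
\begin{proof}
(i) and (ii): Translate the sets and the variables so that $x^\star=0$. Then apply Theorem~\ref{t:two} in $\Hi^r$ with $U=U_1\times\cdots\times U_r$. For $\nu=\lambda$, condition \eqref{e:cond} becomes $\kappa(2-\lambda)^2>1$.

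(iii): View $\Hi:=\mathbb C^r$ as a real Hilbert space. Take unit vectors $c_1,\ldots,c_r\in\R^r$ with $\ip{c_i}{c_j}=\frac{3r-4}{4(r-1)}$ for $i\neq j$. Their mean $\bar c$ satisfies $\ip{\bar c}{c_i}=3/4$, and the largest eigenvalue of their Gram matrix is $3r/4$. So the sets
\[
C_i:=\{0\}\cup\{\zeta c_i:|\zeta|=1\}\subseteq U_i:=\mathbb Cc_i
\]
form a $(1/4,0)$-problem. As $\zeta\neq1$ runs over the unit circle, $\sigma:=\lambda/(\zeta-1)$ runs over the line $\operatorname{Re}\sigma=-\lambda/2$. We may therefore fix $\zeta$ with $|1+\sigma|^2=3$. Define
\[
x_{i,k}:=\zeta^k\left(\frac\sigma{1+\sigma}\bar c+\sigma(c_i-\bar c)\right),\quad\text{so that}\quad p_k=\zeta^k\frac\sigma{1+\sigma}\bar c.
\]
Since $\sigma/(1+\sigma)=(2-\bar\sigma)/3$, we have
\[
P_{U_i}(2p_k-x_{i,k})=\left(\frac34\cdot\frac\sigma{1+\sigma}-\frac\sigma4\right)\zeta^kc_i=\left(\frac12+\frac\lambda4\right)\zeta^kc_i.
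\]
The unique nearest point of $C_i$ is thus $z_{i,k}=\zeta^kc_i$. From $(\zeta-1)\sigma=\lambda$ we get $x_{i,k+1}=x_{i,k}+\lambda(z_{i,k}-p_k)$. This is an orbit of Standard-DR with $\|z_{i,k}\|=1$ for all $k$.
\end{proof}

\begin{remark}[On the width of the cones]
The order $\sqrt\kappa$ in Theorem~\ref{t:std}(i) cannot be improved. Let $\kappa\leq1/2$, let $e_0,\ldots,e_r$ be orthonormal, and set $U_i:=\R(\cos\theta\,e_0+\sin\theta\,e_i)$ with $\sin^2\theta=r\kappa/(r-1)$. For small $\eta>0$, the sets $\{0,e_0\pm\eta e_i\}$ form a $(\kappa,2\sqrt\kappa)$-problem. If all $x_{i,0}$ lie in the hyperplane $\ip{\cdot}{e_0}=1$, then so do all the points generated by \eqref{it:std}, whatever $\lambda$ and $\nu$ are.
\end{remark}

\begin{remark}[On monotone inclusions]
The second parameter does no harm in the monotone case. Replace the projectors in \eqref{it:std} by resolvents of maximally monotone operators, and let $T$ be the firmly nonexpansive DR operator obtained for $\lambda=\nu=1$. The iteration map is $\Id-Q(\Id-T)$, where $Q:=\nu P_{\bs D_r}+\lambda P_{\bs D_r^\perp}$. For $\lambda,\nu\in{]0,1]}$, it has the same fixed points as $T$ and is firmly nonexpansive for the inner product $\ip{Q^{-1}\cdot}{\cdot}$.
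\end{remark}

\section{Algorithms with reduced dimension}\label{s:red}

\subsection{A lower bound for nonnegative schemes}

\begin{definition}[Nonnegative scheme]\label{d:scheme}
Let $\omega_1,\ldots,\omega_r>0$ add up to $1$. Let $L,W\in\R^{r\times r}$, where $L$ is strictly lower triangular with row sums $\ell_1,\ldots,\ell_r$. Suppose that
\begin{subequations}
\begin{gather}
W\bs1=0,\qquad\omega^TW=0,\qquad\textstyle\sum_{i=1}^r\omega_i\ell_i=1,\label{e:cons}\\
\ell_i\geq0\quad\text{and}\quad W_{ii}>0,\quad\forall i\in\{1,\ldots,r\}.\label{e:sign}
\end{gather}
\end{subequations}
The associated \emph{nonnegative scheme} is
\begin{equation}\label{it:min}
\begin{aligned}
&\text{for } k=0,1,2,\ldots:\\
&\left\lfloor\begin{array}{ll}
z_{i,k}\in P_{C_i}\big(v_{i,k}+\sum_{j<i}L_{ij}z_{j,k}\big),& i=1,\ldots,r,\\[2pt]
v_{i,k+1}=v_{i,k}-\sum_{j=1}^rW_{ij}z_{j,k},& i=1,\ldots,r.
\end{array}\right.
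\end{aligned}
\end{equation}
Its \emph{state space} is $\{\bs v\in\Hi^r:\sum_i\omega_iv_i=0\}$, which is isomorphic to $\Hi^{r-1}$. The sets may be listed in any order.
\end{definition}

The identities \eqref{e:cons} ensure that the state space is invariant and that every common point $x$ yields a fixed point $v_i=(1-\ell_i)x$. We refer to \eqref{e:sign} as the \emph{sign condition}.

\begin{example}[Known algorithms]\label{ex:known}
Reduced-DR \cite[Theorem~5.1 and Proposition~4.3]{Campoy}, with merged set $C_r$ and $\lambda\in{]0,2]}$, is the iteration
\begin{equation}\label{it:red}
\begin{aligned}
&\text{for } k=0,1,2,\ldots:\\
&\left\lfloor\begin{array}{ll}
p_k\in P_{C_r}\big(\frac1{r-1}\sum_{i=1}^{r-1}x_{i,k}\big),\\[2pt]
z_{i,k}\in P_{C_i}(2p_k-x_{i,k}),& i=1,\ldots,r-1,\\
x_{i,k+1}=x_{i,k}+\lambda(z_{i,k}-p_k),& i=1,\ldots,r-1.
\end{array}\right.
\end{aligned}
\end{equation}
It is a nonnegative scheme in which $C_r$ is listed first. For $i<r$ we take $v_i=-x_i$, $\omega_i=\frac1{2(r-1)}$ and $\ell_i=2$. For the merged set we take $v_r=\frac1{r-1}\sum_{i<r}x_i$, $\omega_r=\frac12$ and $\ell_r=0$. All diagonal entries of $W$ equal $\lambda$.

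The following are also nonnegative schemes, for every constant relaxation $\lambda>0$.
\begin{enumerate}
\item The Malitsky--Tam algorithm~\cite{MT}. Here $\omega_i=1/r$, $\ell=(0,1,\ldots,1,2)$, and $W/\lambda$ is the Laplacian of the path $1,2,\ldots,r$.
\item Ryu's algorithm~\cite{Ryu}. Here $r=3$, $\omega_i=1/3$, $\ell=(0,1,2)$, and $W/\lambda$ is the Laplacian of the path $1,3,2$.
\item Every graph-based DR method \cite[Algorithm~1]{BCN}. If $d_i$ are the degrees of the state graph, then $\omega_i$ is proportional to $d_i$, and $L_{ij}=2/d_i$ for each edge $(j,i)$. The matrix $W$ is $\lambda\operatorname{diag}(1/d_i)$ times the Laplacian of the connected base graph.
\end{enumerate}
We call the last method, with both graphs complete, the \emph{complete-graph scheme}.
\end{example}

The next lemma contains the obstruction. A vector common to all the projections leaves no trace in the state, because $W\bs1=0$. The projections can therefore change sign together at every step.

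\begin{lemma}\label{l:cycle}
Consider a nonnegative scheme and a three-point problem \eqref{e:three}, with any $h>0$. Define
\[
m_i:=\sum_{j=1}^r\left(L_{ij}+\tfrac12W_{ij}\right)\ip{c_j}{c_i}\quad\text{and}\quad\bar m:=\sum_{i=1}^r\omega_im_i.
\]
Suppose that $m_i>0$ for all $i$ and $\bar m\geq1/2$. Then there is a nonempty open set of initial states for which the projections are unique and equal $z_{i,k}=he+(-1)^kc_i$, for all $i$ and $k$.
\end{lemma}
\begin{proof}
Set
\[
v_i^\pm:=\pm\frac12\sum_{j=1}^rW_{ij}c_j+\left(\frac{\bar m-m_i}{h}+(1-\ell_i)h\right)e.
\]
Both $\bs v^+$ and $\bs v^-$ belong to the state space, by \eqref{e:cons}. Start from $\bs v^\pm$, and assume that $z_j=he\pm c_j$ for all $j<i$. The point to be projected onto $C_i$ is then
\begin{equation}\label{e:query}
y_i^\pm=\pm\sum_{j=1}^r\left(L_{ij}+\tfrac12W_{ij}\right)c_j+\left(\frac{\bar m-m_i}{h}+h\right)e.
\end{equation}
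At $y_i^\pm$, the score of $he\pm c_i$ is
\[
m_i+(\bar m-m_i+h^2)-\tfrac12(1+h^2)=\bar m-\tfrac12+\tfrac12h^2>0.
\]
The score of $he\mp c_i$ is smaller by $2m_i$, and the score of $0$ is zero. So $he\pm c_i$ is the unique projection, and by induction this holds for every $i$. As $W\bs1=0$, the next state is $\bs v^\mp$.

All the comparisons of scores are strict. Hence, for every small $\bs d$ in the state space, $\bs v^\pm+\bs d$ produces the same projections and is mapped to $\bs v^\mp+\bs d$.
\end{proof}

\begin{theorem}[Threshold for nonnegative schemes]\label{t:min}
The following hold.
\begin{enumerate}
\item Let $\ip{c_i}{c_j}=1/2$ for all $i\neq j$, and let $h>0$. Then \eqref{e:three} is an $(\frac{r-1}{2r},h)$-problem. Every nonnegative scheme, with the sets in any order, has a nonempty open set of initial states from which $z_{i,k}=he+(-1)^kc_i$ for all $i$ and $k$.
\item The complete-graph scheme with $\lambda\in{]0,2[}$ tolerates every $\kappa>\frac{r-1}{r(2-\lambda)}$.
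\end{enumerate}
Hence some nonnegative scheme tolerates $\kappa$ if and only if $\kappa>\frac{r-1}{2r}$.
\end{theorem}
\begin{proof}
(i): The Gram matrix is $\frac12(\Id+\bs1\bs1^T)$, so $\Lambda=(r+1)/2$ in Example~\ref{ex:three}. This matrix does not depend on the order of the sets. Since $L_{ii}=0$ and $W\bs1=0$,
\[
m_i=\tfrac12\ell_i+\tfrac14W_{ii}>0\quad\text{and}\quad\bar m=\tfrac12+\tfrac14\textstyle\sum_i\omega_iW_{ii}>\tfrac12.
\]
Lemma~\ref{l:cycle} applies.

(ii): Subtracting $x^\star$ from the sets and $(1-\ell_i)x^\star$ from $v_i$, we may assume that $x^\star=0$. Drop the index $k$, and put $\rho:=r/(r-1)$ and $\bs b:=P_{\bs D_r^\perp}\bs z$. In this scheme $L_{ij}=2/(r-1)$ for $j<i$, the state $\bs v$ lies in $\bs D_r^\perp$, and the next state is $\bs v-\lambda\rho\bs b$. Adding the inequalities of Fact~\ref{f:phi} over $i$ gives
\[
\tfrac12\|\bs z\|^2\leq\ip{\bs v}{\bs z}+\frac{\|\sum_iz_i\|^2-\|\bs z\|^2}{r-1}=\ip{\bs v}{\bs b}+\|\bs z\|^2-\rho\|\bs b\|^2.
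\]
Consequently,
\[
\|\bs v-\lambda\rho\bs b\|^2-\|\bs v\|^2\leq-\lambda\rho\left((2-\lambda)\rho\|\bs b\|^2-\|\bs z\|^2\right).
\]
Comparing $\bs z$ with its projection onto $U_1\times\cdots\times U_r$ and using Fact~\ref{f:angle}, we get $\|\bs b\|\geq(\sqrt\kappa-2\eps)\|\bs z\|$. Since $(2-\lambda)\rho\kappa>1$, for small $\eps$ each step decreases $\|\bs v\|^2$ by a fixed positive multiple of $\|\bs z\|^2$. Thus $\sum_k\|\bs z_k\|^2<\infty$.
\end{proof}

\subsection{The reduced product space reformulation}

Reduced-DR does not reach the threshold of Theorem~\ref{t:min} when the merged set is arbitrary. It does much better when that set is affine.

\begin{theorem}[Thresholds for Reduced-DR]\label{t:red}
Let $r\geq3$ and $\kappa\in{]0,1]}$. Then the following hold.
\begin{enumerate}
\item If $\kappa>\frac{3(r-1)}{4r}$, then Reduced-DR tolerates $\kappa$ for all sufficiently small $\lambda>0$.
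\item For every $\eps>0$ there is a $(\frac{3(r-1)}{4r},\eps)$-problem with finite sets and the following property. For every $\lambda\in{]0,2]}$ and every choice of the merged set, Reduced-DR has a nonempty open set of starting points from which no projection ever equals the solution.
\item On problems whose merged set is a closed affine subspace, Reduced-DR tolerates $\kappa$ for some $\lambda$ if and only if $\kappa>\frac{r-1}{4r}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $x^\star=0$. Write $\bs U:=U_1\times\cdots\times U_{r-1}$. By \eqref{e:angle},
\begin{equation}\label{e:redangle}
d_{\bs U}^2(\bs j_{r-1}(x))\geq r\kappa\|x\|^2-d_{U_r}^2(x),\quad\forall x\in\Hi.
\end{equation}

(i): It suffices to treat $\kappa\leq(r-1)/r$. Then $c:=(1-\frac{r\kappa}{r-1})^{1/2}<1/2$. Drop the index $k$ and put $\bs p:=\bs j_{r-1}(p)$. The vectors $\bs p$ and $\bs z$ lie within $\eps\|\bs p\|$ of $\bs j_{r-1}(U_r)$ and within $\eps\|\bs z\|$ of $\bs U$, respectively. So \eqref{e:redangle} and Fact~\ref{f:angle} give $\ip{\bs p}{\bs z}\leq(c+2\eps)\|\bs p\|\|\bs z\|$. By Fact~\ref{f:phi}, $2\ip{\bs x}{\bs p}\geq\|\bs p\|^2$ and $2\ip{2\bs p-\bs x}{\bs z}\geq\|\bs z\|^2$. Hence
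\begin{align*}
\|\bs x+\lambda(\bs z-\bs p)\|^2-\|\bs x\|^2&\leq2\lambda(2-\lambda)\ip{\bs p}{\bs z}-\lambda(1-\lambda)\left(\|\bs p\|^2+\|\bs z\|^2\right)\\
&\leq-\lambda\big(1-\lambda-(2-\lambda)(c+2\eps)\big)\left(\|\bs p\|^2+\|\bs z\|^2\right).
\end{align*}
The factor $1-\lambda-(2-\lambda)(c+2\eps)$ is positive for small $\lambda$ and $\eps$. In that case the projections are square summable.

(ii): Let $c_r$ be a unit vector, and let the unit vectors $\xi_1,\ldots,\xi_{r-1}\perp c_r$ be the vertices of a regular simplex centered at $0$. Set $c_i:=\frac12c_r+\frac{\sqrt3}2\xi_i$ for $i<r$. The nonzero eigenvalues of $\sum_{i=1}^r\ip{\cdot}{c_i}c_i$ are
\[
1+\frac{r-1}4\geq\frac32\quad\text{and}\quad\frac{3(r-1)}{4(r-2)}\leq\frac32.
\]
So \eqref{e:three}, with $h=\eps$, is a $(\frac{3(r-1)}{4r},\eps)$-problem. If $C_r$ is merged, then
\[
m_r=\tfrac\lambda2\ip{c_r-\tfrac12c_r}{c_r}=\tfrac\lambda4,\qquad m_i=\ip{2c_r+\tfrac\lambda2(c_i-c_r)}{c_i}=1+\tfrac\lambda4\quad(i<r).
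\]
Thus $\bar m=\frac12+\frac\lambda4$, and Lemma~\ref{l:cycle} applies. Now take the product of $r$ relabeled copies of this problem, where the $j$th set plays the role of $C_r$ in the $j$th copy. Whichever set is merged, one factor cycles from an open set of starting points.

(iii): If $C_r$ is a closed linear subspace, then \eqref{it:red} is \eqref{it:two} with $\nu=\lambda$, $D=\bs j_{r-1}(C_r)$ and $C=C_1\times\cdots\times C_{r-1}$. Suppose that $\kappa>\frac{r-1}{4r}$, and fix $\kappa'$ with $\frac14<\kappa'<\min\{1,\frac{r\kappa}{r-1}\}$. For small $\eps$, \eqref{e:flat} and \eqref{e:redangle} give $d_{\bs U}^2(\bs x)\geq\kappa'\|\bs x\|^2$ on $D$. So Theorem~\ref{t:two} applies for small $\lambda$.

For the converse, take the problem of Theorem~\ref{t:std}(iii) with $r-1$ sets and add $C_r=U_r=\Hi$. This is an $(\frac{r-1}{4r},0)$-problem, on which Reduced-DR coincides with Standard-DR for the first $r-1$ sets.
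\end{proof}

\section{Consequences and further examples}\label{s:cons}

\subsection{Random starting points and local convergence}

On Cartesian powers, an open set of bad starting points becomes the typical case.

\begin{corollary}[Random starting points]\label{c:random}
Let $r\geq3$. There exist $h,M>0$ such that the following hold for every $n\geq1$ and for the powers $C_1^n,\ldots,C_r^n$ of the sets $C_i\subseteq\R^{r+1}$ of Theorem~\ref{t:min}(i).
\begin{enumerate}
\item From any starting point $\bs x_0$, Standard-DR with $\lambda=1/4$ has $\bs z_k=0$ for all but at most $M\|\bs x_0\|^2$ indices $k$.
\item For each nonnegative scheme there is $\pi>0$, independent of $n$, with the following property. If the initial state is a standard Gaussian vector in the state space, then with probability at least $1-(1-\pi)^n$ no projection ever equals the solution.
\end{enumerate}
\end{corollary}
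\begin{proof}
(i): The powers form a $(1/3,h)$-problem, and $\frac13(2-\frac14)^2>1$. Apply \eqref{e:bound}, noting that every nonzero point of the sets has norm at least $1$.

(ii): The $n$ factors of the initial state are independent. Each falls in the open set of Theorem~\ref{t:min}(i) with the same probability $\pi>0$.
\end{proof}

For fixed $r$ and a Gaussian starting point, Standard-DR thus finds the solution within $O(n)$ iterations in expectation. Each nonnegative scheme finds it with exponentially small probability, however long it runs.

Near flatness holds automatically on a small scale. Given closed sets $C_i\subseteq\R^n$ and a common point $x^\star$, let $U_i$ be the linear span of the cluster points of $(z-x^\star)/\|z-x^\star\|$ as $z\to x^\star$ in $C_i\setminus\{x^\star\}$. We call $U_i$ the \emph{tangent span} of $C_i$. If $C_i$ is any closed subset of a $C^1$ manifold, then $U_i$ lies in the tangent space of that manifold. By compactness, \eqref{e:angle} holds for some $\kappa>0$ exactly when $\bigcap_iU_i=\{0\}$.

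\begin{corollary}[Local convergence]\label{c:local}
The following hold.
\begin{enumerate}
\item Let $C_1,\ldots,C_r\subseteq\R^n$ be closed sets whose tangent spans at a common point $x^\star$ satisfy \eqref{e:angle} with $\kappa>0$. Then \eqref{it:std}, with $\lambda=1/2$ and $\nu=\kappa/7$, gives $z_{i,k}\to x^\star$ for all $i$ whenever $\bs x_0$ is close enough to $\bs j_r(x^\star)$.
\item There are compact sets in $\R^{r+1}$ that meet only at $0$, whose tangent spans satisfy \eqref{e:angle} with $\kappa=\frac{r-1}{2r}$, and on which every nonnegative scheme has cycles of period two, with nonzero projections, arbitrarily close to the fixed point $\bs v=0$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i): Let $x^\star=0$. By the compactness of the unit sphere, the intersections of the $C_i$ with some closed ball of radius $R>0$ about $0$ form a $(\kappa,\sqrt\kappa/64)$-problem. Let $M$ be as in Theorem~\ref{t:two} and suppose that $2\sqrt M\|\bs x_0\|\leq R$. If the projections of the first $N$ steps lie in the ball, they are also projections onto the truncated sets. Then Fact~\ref{f:phi} and \eqref{e:bound} give
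\[
\|\bs z_N\|\leq2\|2\bs j_r(p_N)-\bs x_N\|=2\|\bs x_N\|\leq R.
\]
By induction, the whole orbit is an orbit for the truncated problem, and Theorem~\ref{t:std}(i) applies.

(ii): Take $c_i$ and $e$ from Theorem~\ref{t:min}(i), let $s_j:=2^{-j^2}$, and set
\[
C_i:=\{0\}\cup\{s_j(e/j\pm c_i):j\geq1\}.
\]
The tangent spans are the lines $\R c_i$. Fix a scheme, and scale by $s_j$ the cycle of Lemma~\ref{l:cycle} for $h=1/j$. The scaled states and the scaled points \eqref{e:query} have norm $O(js_j)$, which tends to $0$. The winning score among the points with index $j$ is at least $(\bar m-\frac12)s_j^2$, where $\bar m>\frac12$. Points with a larger index have score at most $O(js_js_{j+1})=o(s_j^2)$. Points with a smaller index have negative score for large $j$, because $s_{j-1}/(js_j)\to\infty$. So the cycle persists for all large $j$.
\end{proof}

\subsection{The order of the sets and the unrelaxed algorithms}

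The next example shows, on a small problem, the dependence on the order that was reported for Sudoku in \cite[Remark~6.1]{Campoy}.

\begin{example}[Only the affine set can be merged]\label{ex:order}
Let $r\geq3$ and $h\in{]0,1]}$. Let $C_1,\ldots,C_{r-1}$ be as in \eqref{e:three}, with $\ip{c_i}{c_j}=3/4$ for $i\neq j$, and let $C_r:=\R e$.

Suppose first that $C_r$ is merged. The subspaces $\bs j_{r-1}(C_r)$ and $\R c_1\times\cdots\times\R c_{r-1}$ are orthogonal, so Theorem~\ref{t:two} applies with $\kappa=1$. For each $\lambda\in{]0,1[}$, Reduced-DR therefore converges to the solution from every starting point once $h$ is small enough.

Suppose now that another set, say $C_1$, is merged, and let $\lambda\in{]0,2]}$. The variables are then $x_2,\ldots,x_r$. Consider
\[
x_i^\pm:=\pm\tfrac\lambda2(c_1-c_i)+\tfrac1he\quad(2\leq i<r),\qquad x_r^\pm:=\pm\tfrac\lambda2c_1+he.
\]
At the mean of these points, the score of $he\pm c_1$ is
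\[
m+\left(\frac12-\frac1{r-1}\right)(1-h^2)>0,\quad\text{where } m:=\frac\lambda2\left(1-\frac{3(r-2)}{4(r-1)}\right)>0,
\]
and the score of $he\mp c_1$ is smaller by $2m$. So $p=he\pm c_1$. For $2\leq i<r$, the score of $he\pm c_i$ at $2p-x_i^\pm$ is $1+\lambda/8+3h^2/2$, and the score of $he\mp c_i$ is smaller by $3+\lambda/4$. So $z_i=he\pm c_i$, while $z_r=he$. It follows that $\bs x^\pm$ is mapped to $\bs x^\mp$. Each step leaves a small perturbation unchanged, except that the $e$-component of its last entry is multiplied by $1-\lambda\in[-1,1]$. Hence $p_k=he+(-1)^kc_1$ for all $k$, from an open set of starting points.
\end{example}

Theorem~\ref{t:two} requires $\lambda<1$, whereas the Sudoku experiment in~\cite{Campoy} ran both DR algorithms with $r=5$ and $\lambda=1$. They can be separated for these values as well.

\begin{proposition}[Unrelaxed algorithms]\label{p:one}
Let $r\geq5$, and consider \eqref{e:three} with orthonormal $c_1,\ldots,c_r$ and $h^2<1/(15r)$. Then the following hold.
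\begin{enumerate}
\item From every starting point, Standard-DR with $\lambda=1$ has $\bs z_k=0$ for all large $k$.
\item For every $\lambda\in[1,2]$ and every choice of the merged set, Reduced-DR has a nonempty open set of starting points from which no projection ever equals $0$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): We use the notation of the proof of Theorem~\ref{t:two} in $\Hi^r$, with $D=\bs D_r$. Relations \eqref{e:split} and \eqref{e:u} remain valid for $\nu=\lambda=1$, and now $p_{k+1}=a_k$. Together with Fact~\ref{f:phi}, they give, for $k\geq2$,
\begin{align*}
\|u_{k+1}\|^2-\|u_k\|^2&\leq2\ip{a_k}{a_{k-1}}-\|a_k\|^2,\\
\varphi(y_k)-\varphi(y_{k-1})&\leq\ip{a_k}{a_{k-1}-a_{k-2}}-\ip{b_k}{b_{k-1}}.
\end{align*}
Let $z_k'$ be the component of $z_k$ in $(\R e)^r$, so that $\|z_k'\|\leq h\|z_k\|$. Since the $c_i$ are orthonormal,
\[
\ip{a_k}{a_l}=\tfrac1r\ip{z_k}{z_l}+\eta_{kl},\qquad\ip{b_k}{b_l}=\tfrac{r-1}r\ip{z_k}{z_l}-\eta_{kl},
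\]
where $\eta_{kl}:=\ip{(P_D-\frac1r\Id)z_k'}{z_l'}$ satisfies $|\eta_{kl}|\leq h^2\|z_k\|\|z_l\|$. Set $V_k:=\|u_k\|^2+\frac2{r-2}\varphi(y_{k-1})\geq0$. The terms in $\ip{z_k}{z_{k-1}}$ cancel, and we obtain
\[
V_{k+1}-V_k\leq-\frac1r\|z_k\|^2-\frac{2\ip{z_k}{z_{k-2}}}{r(r-2)}+\frac{2r\,\eta_{k,k-1}-2\eta_{k,k-2}}{r-2}-\eta_{kk}.
\]
For $r\geq5$ we have $\frac2{r-2}\leq\frac23$, and the absolute values of the coefficients of the $\eta$'s add up to at most $5$. Summing and using the Cauchy--Schwarz inequality, we get
\[
0\leq V_2-\frac1r\sum_{k=2}^N\|z_k\|^2+\left(\frac2{3r}+5h^2\right)\sum_{k=0}^N\|z_k\|^2,\quad\forall N\geq2.
\]
As $5h^2<1/(3r)$, the series $\sum_k\|z_k\|^2$ converges. The sets are finite, so $z_k=0$ eventually.

(ii): Here $m_i=\lambda/2\geq1/2$ for all $i$, and Lemma~\ref{l:cycle} applies.
\end{proof}

After scaling, Proposition~\ref{p:one} applies for instance to the five sets $\{0,\,e_6+9e_i,\,e_6-9e_i\}\subseteq\R^6$, $i=1,\ldots,5$, where $e_1,\ldots,e_6$ is the standard basis.

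\begin{remark}[On the scope of the results]
We do not claim that the Sudoku constraints satisfy our hypotheses. Example~\ref{ex:order} shows that the effect observed in~\cite{Campoy} can provably occur, but not that it has the same cause there. Moreover, the lower bound of Theorem~\ref{t:min} covers only schemes with constant coefficients that satisfy \eqref{e:sign}. We leave open whether negative row sums $\ell_i$ allow a scheme with $r-1$ variables to tolerate some $\kappa\leq(r-1)/(2r)$.
\end{remark}

\end{document}
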